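# Unavoidable ties of depth functions on formal contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasiconcave depth function on a formal context may have to give several objects the same depth. In this article we determine which ties are forced. We treat all finite contexts and all quasiconcave depth functions that are uniformly consistent and positive exactly on the closure of the data. A chain of extents occurs as the chain of contour sets of every such depth function if and only if the extents refining it form a non-contractible complex. An arbitrarily small modification of the generalised Tukey depth has no other ties. We also give the classification for depth functions that respect symmetries. It follows that weak freeness is automatic and that strict quasiconcavity is attainable exactly on convex geometries. Whether the constant depth can be avoided is undecidable. Where it can, the sample size needed to find one object of non-minimal depth has no computable bound in terms of the number of objects.

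## 1. Introduction

A *data depth function* ranks the points of a sample space from central to outlying, relative to a distribution. The classical example on $\mathbb R^d$ is the Tukey depth, see [15], and the usual requirements on such a ranking are collected in [16]. Blocher and Schollmeyer [3] carried these ideas over to data described by a cross-table of objects and attributes, a *formal context*. The *extents* of the context replace the convex sets, and a depth function is *quasiconcave* if its contour sets are extents.

However, quasiconcavity permits ties, and even the constant function is quasiconcave. Section 5.4 of [3] therefore asks for depth functions that are "as strictly quasiconcave as possible". Two causes of ties appear in that article: objects that imply each other, and symmetries. Because of the second, the authors give up minimising ties for a fixed distribution and introduce *weak* and *strong freeness* instead. They prove that the generalised Tukey depth is weakly free on finite contexts. The aim of having few ties is taken up again for the union-free generic depth in [4].

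This article asks the direct question for all distributions at once: *which patterns of ties must every reasonable depth function produce, and is there a depth function that produces no others?* We take "reasonable" to mean quasiconcave, uniformly consistent, and positive exactly on the objects implied by the data. We call such depth functions *regular*.

Theorems 2 and 3 give the complete answer for finite contexts. There is a third cause of ties, namely the topology of the lattice of extents. Every tie that it does not force can be removed, simultaneously for all distributions and with a prescribed group of symmetries taken into account. We then characterise the contexts on which strict quasiconcavity is attainable (Theorem 5), prove a sharp finite-sample impossibility result (Theorem 6) and obtain two non-computability results (Theorem 7). Finally, we extend the weak freeness theorem of [3] to all regular depth functions and strengthen it to prescribed depth values on a class of contexts (Theorem 8).

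The special case of the constant function has relatives in other fields. Chichilnisky and Heal [5] showed that contractibility governs the existence of continuous, anonymous and unanimous aggregation rules. In distributed computing, agreement inside the closure of the inputs is studied in [10], and undecidability was derived from topology in [7]. A topological characterisation of agreement on simplicial complexes, together with its undecidability, is given in [1], see also [12]. These results concern the choice of one output, whereas we classify entire centre-outward orders. Non-computable sample sizes appear in [11] for computable learners on an infinite domain. Here the domain is finite and the estimator is arbitrary. Our topological tools are standard, see [2]. The idea of using weights on widely separated scales comes from [3, Theorem 9].

Section 2 gives two examples and Section 3 collects the tools. Section 4 defines regular depth functions and essential chains. The classification is proved in Section 5 and applied to the structural properties of [3] in Section 6. Section 7 concludes.

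## 2. Motivation

The following examples show that implications and symmetries do not explain all ties, and that the generalised Tukey depth has more ties than necessary. The claims about regular depth functions are proved in Section 5.3.

**Example 1.** Take four passengers $1,2,3,4$, listed by increasing age. Passengers $1$ and $4$ are female and the others are male. These are the ages and sexes of $g_4,g_1,g_5,g_3$ in the Titanic table of [3]. Scale age interordinally and sex nominally. The non-empty extents are then the intervals of $\{1,2,3,4\}$ and the set $\{1,4\}$.

The depth values $1,2,2,1$ are strictly quasiconcave and respect the only non-trivial symmetry, the reversal of age. Nevertheless, *every* regular depth function is constant for some distribution.

Now add a fifth passenger, a woman whose age lies between those of $3$ and $4$. Then some regular depth function is never constant. The generalised Tukey depth, in contrast, equals $1/3$ for all five passengers on the sample $1,2,4$.

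**Example 2.** Let the objects be all partial orders on at least two items. The attributes are "$i$ dominates $j$" and "$i$ does not dominate $j$", see [3, Example 2]. If the sample consists of a total order and its reverse, every attribute has frequency $1/2$. Every partial order then has generalised Tukey depth $1/2$. Yet there is a regular depth function, arbitrarily close to the generalised Tukey depth and invariant under all symmetries, that is constant for no distribution.

## 3. Formal concept analysis and order complexes

We fix a formal context $\mathbb K=(G,M,I)$ with $2\le \#G<\infty$, see [8]. The closure $\gamma(A)$ of $A\subseteq G$ consists of the objects having all attributes common to $A$. The sets $\gamma(A)$ are the *extents*. They are closed under intersection and form a lattice $\mathcal L$.

We assume $\gamma(\emptyset)=\emptyset$. This can be arranged by adding an attribute that no object has, which changes no non-empty extent. We write $\bar{\mathcal L}=\mathcal L\setminus\{\emptyset,G\}$. An *automorphism* is a permutation of $G$ mapping extents to extents. Automorphisms act on functions, measures and families of extents in the usual way.

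For a family $V$ of non-empty extents, put
$$\operatorname{Cone}(V)=\{y\in[0,\infty)^V : \{C: y_C>0\}\text{ is totally ordered by inclusion}\}.$$
Let $\|\cdot\|$ be the maximum norm. Let $\mathbb B(V)$ and $\mathbb S(V)$ be the parts of the cone where $\|y\|\le1$ and $\|y\|=1$, respectively. Up to radial rescaling, $\mathbb S(V)$ is the *order complex* of $V$, whose simplices are the chains in $V$. We call $V$ *contractible* if $\mathbb S(V)$ is contractible. The empty family is not contractible.

We use three standard facts, see [2, Sections 9 and 10].

- **(T1)** Pointwise comparable isotone maps induce homotopic maps of order complexes. In particular, a family with a largest member is contractible.
- **(T2)** *Carrier lemma.* Assign to each simplex $\tau$ of a finite complex a contractible subspace $X_\tau$ of a space $X$, with $X_\tau\subseteq X_{\tau'}$ for $\tau\subseteq\tau'$. Any two continuous maps sending each $\tau$ into $X_\tau$ are homotopic.
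- **(T3)** *Hall's theorem.* For extents $A\subsetneq B$, the Möbius function $\mu(A,B)$ of $\mathcal L$ is the reduced Euler characteristic of the order complex of the extents strictly between $A$ and $B$.

For a group $H$ of automorphisms, $V^H$ denotes the $H$-invariant members of $V$. The sets in a chain have different cardinalities, so an automorphism preserving a chain preserves each of its members. Thus, if $H$ preserves $V$, its fixed points in $\mathbb S(V)$ form $\mathbb S(V^H)$.

The next theorem adapts the classical no-retraction and extension arguments to these cones.

**Theorem 1.** *Let $V$ be a family of non-empty extents.*

1. *Suppose that $V$ is not contractible. Then every continuous $\varphi:\mathbb B(V)\to\operatorname{Cone}(V)$ with $\langle y,\varphi(y)\rangle>0$ on $\mathbb S(V)$ has a zero.*
2. *Let $\Lambda$ be a group of automorphisms preserving $V$, and suppose that $V^H$ is contractible for every subgroup $H\le\Lambda$. Then there is a continuous map $\rho:\operatorname{Cone}(V)\to\operatorname{Cone}(V)$ that commutes with $\Lambda$ and satisfies $\rho(y)=y$ for $\|y\|\ge1$ and $\|\rho(y)\|=1$ for $\|y\|\le1$.*

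*Proof.* 1. Assume that $\varphi$ has no zero. Then $V\ne\emptyset$. For $y\in\mathbb S(V)$ let $z(y)$ be the coordinatewise product of $y$ and $\varphi(y)$. It is non-zero, and its support lies in the supports of both factors. Hence the segments from $y$ to $z(y)$ and from $z(y)$ to $\varphi(y)$ lie in $\operatorname{Cone}(V)\setminus\{0\}$. Follow these segments and then the path $s\mapsto\varphi((1-s)y)$, which ends at $\varphi(0)$. Dividing by the norm gives a contraction of $\mathbb S(V)$, a contradiction.

2. We have to extend the identity of $\mathbb S(V)$ to a map $\mathbb B(V)\to\mathbb S(V)$ commuting with $\Lambda$. The set $\mathbb B(V)$ is the union of the cubes $[0,1]^\tau$ over the chains $\tau\subseteq V$. Choose $\rho(0)\in\mathbb S(V^\Lambda)$ and proceed by induction on $\#\tau$.

Take one $\tau$ from each orbit and let $H$ be its stabiliser. The boundary of $[0,1]^\tau$ lies in the union of $\mathbb S(V)$ and smaller cubes, so $\rho$ is already defined on it. As $H$ fixes the cube pointwise, $\rho$ maps this boundary into the contractible space $\mathbb S(V^H)$. Hence it extends to a map from the cube into $\mathbb S(V^H)$. On the other cubes of the orbit, set $\rho(\sigma y)=\sigma\rho(y)$. This is well defined because $H$ fixes the image pointwise. ∎

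## 4. Definition of regular depth functions and essential chains

A function $E:G\to[0,\infty)$ is *quasiconcave* if all its contour sets $\{E\ge\alpha\}$ are extents. This is Property (P7) of [3]. For a non-empty extent $A$ define the *gap*
$$t_A(E)=\Big(\min_{g\in A}E(g)-\max_{g\notin A}E(g)\Big)_+,\qquad \max\emptyset:=0 .$$
It is positive exactly when $A$ is a contour set at a positive level.

**Definition 1.** The *contour chain* of a quasiconcave function $E$ is $\operatorname{ch}(E)=\{A: t_A(E)>0\}$.

The contour chain records the centre-outward order with all its ties, together with the set $\{E>0\}$. A positive constant has contour chain $\{G\}$. A maximal chain of non-empty extents describes an order in which no tie can be broken without losing quasiconcavity.

We have $E=\sum_A t_A(E)\mathbf 1_A$. Conversely, if $t\in\operatorname{Cone}(\mathcal L\setminus\{\emptyset\})$, then $\sum_A t_A\mathbf 1_A$ is quasiconcave with gaps $t$. Thus $E\mapsto t(E)$ is a homeomorphism from the quasiconcave functions onto this cone.

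Let $\mathscr P$ be the simplex of probability measures on $G$. Since $\mathbb K$ is fixed, we write a depth function as $D(g,P)$ and put $D(P)=D(\cdot,P)$.

**Definition 2.** A depth function $D:G\times\mathscr P\to[0,\infty)$ is *regular* if it has the following properties.

- **(R1)** *Quasiconcavity:* $D(P)$ is quasiconcave for every $P$.
- **(R2)** *Continuity:* $P\mapsto D(P)$ is continuous.
- **(R3)** *Support:* $D(g,P)>0$ if and only if $g\in\gamma(\operatorname{supp}P)$.

For a group $\Gamma$ of automorphisms, $D$ is *$\Gamma$-invariant* if $D(\sigma g,\sigma P)=D(g,P)$ for all $\sigma\in\Gamma$.

The trivial group imposes no condition. The full automorphism group expresses the invariance behind Property (P1) of [3]. Property (R3) is not among the properties of [3]. It plays the role of vanishing at infinity in [16].

**Remark 1.** Property (R2) is the uniform form of the consistency property (P11) of [3]. Indeed, let $P_n$ be the empirical measure of $n$ independent observations. Then (R2) is equivalent to
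$$\sup_P\Pr\big(\|D(P_n)-D(P)\|>\varepsilon\big)\to0\quad\text{for every }\varepsilon>0.$$
Uniform continuity and Chebyshev's inequality give one direction. For the other, choose $n$ so that the supremum is below $1/3$. If $P$ and $P'$ are within $1/(3n)$ in total variation, some sample has $D(P_n)$ within $\varepsilon$ of both $D(P)$ and $D(P')$.

**Example 3.** By [3, Section 6], the generalised Tukey depth can be written as
$$T(g,P)=1-\max\{P(A):A\in\mathcal L,\ g\notin A\}.$$
It is continuous and invariant under all automorphisms. For $0<\alpha\le1$, the set $\{T\ge\alpha\}$ is the intersection of the extents of mass greater than $1-\alpha$. Moreover, $T(g,P)=0$ exactly when some extent contains $\operatorname{supp}P$ but not $g$. So $T$ is regular.

From now on, a chain $c$ means $c=\{A_1\subsetneq\dots\subsetneq A_k\}$ with $k\ge1$ and non-empty extents $A_i$. We put $A_0=\emptyset$ and
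$$V(c)=\bigcup_{i=1}^k\{C\in\mathcal L: A_{i-1}\subsetneq C\subsetneq A_i\}.$$
These are the extents whose insertion would break a tie among objects of positive depth. Let $\Gamma_c$ be the stabiliser of $c$ in $\Gamma$.

**Definition 3.** The chain $c$ is *$\Gamma$-essential* if $V(c)^H$ is not contractible for some subgroup $H\le\Gamma_c$. For trivial $\Gamma$, this says that $V(c)$ is not contractible.

Every maximal chain is $\Gamma$-essential, because its family $V(c)$ is empty.

## 5. Characterisation of the unavoidable ties

We fix a group $\Gamma$ of automorphisms. The next two theorems show that the $\Gamma$-essential chains are exactly the unavoidable ones, and that one depth function avoids all others at once.

### 5.1. Essential chains occur

**Theorem 2.** *Let $D$ be regular and $\Gamma$-invariant, and let $c=\{A_1\subsetneq\dots\subsetneq A_k\}$ be $\Gamma$-essential. Then $\operatorname{ch}(D(P))=c$ for some $P$ with support $A_k$.*

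*Proof.* Choose $H\le\Gamma_c$ such that $V=V(c)^H$ is not contractible. Let $V_i$ consist of the members of $V$ between $A_{i-1}$ and $A_i$. The sets
$$F_i=\{y\in\mathbb B(V): y_C=1\text{ for some }C\in V_i\}$$
are compact, possibly empty, and their union is $\mathbb S(V)$. For a non-zero weight vector $w\in[0,\infty)^G$, let $D(w)$ be the depth for the normalised weights.

Consider the following conditions on a continuous map $w:\mathbb B(V)\to[0,\infty)^G$.

- $(\alpha_i)$ For all $y\in F_i$, we have $w(y)\ne0$ and $\sum_{C\in V_i}y_C\,t_C(D(w(y)))>0$.
- $(\beta_i)$ For all $y\in\mathbb B(V)$, we have $w(y)\neq0$ and $t_{A_i}(D(w(y)))>0$.

By (R2) and compactness, each condition survives every sufficiently small uniform change of $w$.

We construct a map satisfying all of them. Start with $w_0=0$ and set
$$u_i(y)=w_{i-1}(y)+a_i\sum_{C\in V_i}y_C\mathbf 1_C,\qquad w_i(y)=u_i(y)+b_i\mathbf 1_{A_i},$$
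with constants $a_i,b_i>0$. The support of $w_i(y)$ is always $A_i$.

Suppose that $w_{i-1}$ satisfies $(\alpha_j)$ and $(\beta_j)$ for all $j<i$. Choose $a_i$ so small that $u_i$ does too. For $y\in F_i$, the support of $u_i(y)$ is the largest $C\in V_i$ with $y_C>0$. By (R3), $D(u_i(y))$ is positive exactly on this $C$. Its gap at $C$ is therefore positive, and $u_i$ satisfies $(\alpha_i)$. Now choose $b_i$ so small that $w_i$ retains all these conditions. By (R3), $w_i$ also satisfies $(\beta_i)$. This completes the induction.

Put $E_y=D(w_k(y))$. Its contour chain contains $c$ by the conditions $(\beta_i)$, and has largest member $A_k$ by (R3). Since $w_k(y)$ is $H$-invariant, so are $E_y$ and its contour sets. Hence
$$c\subseteq\operatorname{ch}(E_y)\subseteq c\cup V .$$
The map $\varphi(y)=(t_C(E_y))_{C\in V}$ is continuous with values in $\operatorname{Cone}(V)$. The conditions $(\alpha_i)$ give $\langle y,\varphi(y)\rangle>0$ on $\mathbb S(V)$. By Theorem 1(1), $\varphi(y)=0$ for some $y$. For this $y$ we have $\operatorname{ch}(E_y)=c$. ∎

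### 5.2. All other chains can be removed

**Theorem 3.** *Let $D$ be regular and $\Gamma$-invariant, and let $\varepsilon>0$. There is a regular $\Gamma$-invariant depth function $D^*$ such that*

1. *$\|D^*(P)-D(P)\|\le\varepsilon$ for all $P$;*
2. *the contour chains of $D^*$ are exactly the $\Gamma$-essential chains;*
3. *$\operatorname{ch}(D^*(P))$ is a maximal chain for all $P$ in an open dense subset of $\mathscr P$.*

*Proof.* We proceed in three steps, each using a small constant $\kappa>0$.

*Step 1: removing one orbit of chains.* Let $c=\{A_1\subsetneq\dots\subsetneq A_k\}$ not be $\Gamma$-essential. Theorem 1(2), applied to $V(c)$ and $\Gamma_c$, gives a map $\rho$.

Let $O$ be the set of quasiconcave functions whose contour chain contains $c$. It is open among the quasiconcave functions. For $E\in O$, put
$$\eta(E)=\kappa\min_i t_{A_i}(E),\qquad y(E)=(t_C(E))_{C\in V(c)}.$$
Define $R(E)$ by replacing the gaps $y(E)$ with $\eta(E)\,\rho\big(y(E)/\eta(E)\big)$ and keeping all other gaps.

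A member of $\operatorname{ch}(E)\setminus V(c)$ belongs to $c$ or contains $A_k$. It is therefore comparable with every member of $V(c)$. So the new gaps are supported on a chain, and $R(E)$ is quasiconcave. The largest member of the contour chain is unchanged. Since $\rho$ never vanishes, $\operatorname{ch}(R(E))$ contains $c$ strictly. Each gap changes by at most $\eta(E)$, so
$$\|R(E)-E\|\le\#\mathcal L\cdot\eta(E).\tag{1}$$

If $\sigma c\ne c$, then $\sigma O$ and $O$ are disjoint, because a chain cannot contain two different sets of equal cardinality. Put $R(\sigma E)=\sigma R(E)$ for $E\in O$ and $\sigma\in\Gamma$. This is well defined because $\rho$ commutes with $\Gamma_c$. Outside the sets $\sigma O$, let $R$ be the identity. As $\eta$ tends to zero at the boundary of $O$, Inequality (1) shows that $R$ is continuous.

Thus composition with $R$ preserves regularity and $\Gamma$-invariance. No function $R(E)$ has its contour chain in the orbit of $c$. Moreover, $R$ either leaves a function unchanged or gives it a contour chain with more than $k$ members.

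*Step 2: removing all orbits.* Starting from $D$, apply Step 1 to all orbits of non-essential chains, in order of non-decreasing length. By the last observation, a chain that has been removed never reappears. We obtain a regular $\Gamma$-invariant $D'$ with only $\Gamma$-essential contour chains. Since $D$ is bounded and there are finitely many steps, (1) gives $\|D'(P)-D(P)\|\le\varepsilon/2$ for all $P$ if $\kappa$ is small.

*Step 3: making the generic chain maximal.* The measures with positive, pairwise different point masses form an open dense set. It splits into open chambers according to the order of the masses, and $\Gamma$ permutes these chambers freely.

Let $U$ be the set of points in the chambers near which $\operatorname{ch}(D'(\cdot))$ is constant. This set is open and $\Gamma$-invariant. It is also dense. Indeed, in any non-empty open subset of a chamber, take a point whose contour chain is longest. Positive gaps stay positive nearby, so the chain is constant near this point.

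Split $U$ into finitely many open pieces according to the chamber and the contour chain. For each piece choose a maximal chain $\hat c$ containing its contour chain. Make these choices in one chamber of each orbit and transport them by $\Gamma$. On each piece set
$$D^*(P)=D'(P)+\kappa\operatorname{dist}(P,\mathscr P\setminus U)\sum_{A\in\hat c}\mathbf 1_A,$$
where the distance is taken in total variation. Outside $U$, set $D^*=D'$.

Then $D^*$ is continuous and $\Gamma$-invariant, and its contour chain on each piece is $\hat c$. Property (R3) is kept because the measures in $U$ have full support. For small $\kappa$, Claims 1 and 3 hold. Maximal chains are essential, so only $\Gamma$-essential chains occur. By Theorem 2, all of them occur. ∎

**Remark 2.** Take $D=T$ and $\varepsilon<1/(2N)$. For a sample of size $n\le N$, the values of $T$ are multiples of $1/n$. On all such samples, $D^*$ therefore keeps every strict comparison made by $T$ and only breaks ties.

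**Remark 3.** Neither (R2) nor (R3) can be dropped from Theorem 2. Let $\Gamma$ be trivial. Without (R3), one can use a single maximal chain for all $P$. Without (R2), one can choose for each $P$ a chain that ends in $\gamma(\operatorname{supp}P)$ and has $V(c)=\emptyset$.

### 5.3. Recognising essential chains

Two simple tests settle many cases.

**Theorem 4.** *Let $c=\{A_1\subsetneq\dots\subsetneq A_k\}$, and let $\Gamma$ be arbitrary.*

1. *If $\prod_i\mu(A_{i-1},A_i)\ne0$, then $c$ is $\Gamma$-essential.*
2. *Let $Z_i$ be the intersection of the maximal members of $\{C\in\mathcal L:A_{i-1}\subseteq C\subsetneq A_i\}$. If $Z_i\ne A_{i-1}$ for some $i$, then $c$ is not $\Gamma$-essential.*

*Proof.* 1. A chain in $V(c)$ is a union of possibly empty chains, one from each of the $k$ intervals. By (T3), the reduced Euler characteristic of $\mathbb S(V(c))$ is therefore $\pm\prod_i\mu(A_{i-1},A_i)$. For a contractible complex it would be zero.

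2. The extent $Z_i$ belongs to $V(c)$ and is $\Gamma_c$-invariant. Put $f(C)=\gamma(C\cup Z_i)$ for $C\in V(c)$. Below $A_{i-1}$ we have $f(C)=Z_i$, and above $A_i$ we have $f(C)=C$. In between, $C$ lies in one of the maximal members, and so does $f(C)$. Hence $f$ is an isotone self-map of $V(c)^H$ for each $H\le\Gamma_c$. Since $C\subseteq f(C)\supseteq Z_i$, (T1) shows that $V(c)^H$ is contractible. ∎

**Example 4.** Consider the four passengers of Example 1. The value $\mu(\emptyset,A)$ is $-1$ for the four singletons, $1$ for the four two-element extents and $0$ for the two three-element extents. Thus $\mu(\emptyset,G)=-1$, and the constant is unavoidable.

After the fifth passenger is added, she lies in every maximal proper extent. By Theorems 3 and 4(2), the constant is then avoidable.

In Example 2, "$i$ dominates $j$" implies "$j$ does not dominate $i$". Every maximal proper extent is therefore given by an attribute of the second kind, and contains the partial order with no dominances. Again the constant is avoidable, for every $\Gamma$.

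**Example 5.** In a hierarchical nominal context, the non-empty extents are the nodes of a rooted tree whose inner nodes have at least two children. We have $\mu(\emptyset,A)=-1$ for a leaf and $\mu(\emptyset,A)=r-1$ for a node with $r\ge2$ children. The extents above a node form a chain. By Theorem 4, $c$ is essential exactly when each $A_{i+1}$ is the parent of $A_i$, for $1\le i<k$. So any node may have to serve as the centre, but further out no level of the hierarchy needs to be skipped.

## 6. Consequences for the structural properties

### 6.1. Order preserving properties

A function $E$ is *strictly quasiconcave*, Property (P8) of [3], if $E(g)>\min_A E$ whenever $g\in\gamma(A)\setminus A$. Theorem 4 of [3] gives a class of contexts on which this is impossible. For regular depth functions we obtain an exact criterion.

The context is a *convex geometry* if $\#(B\setminus A)=1$ whenever $A\subsetneq B$ are extents with no extent strictly between them, see [6]. Finite subsets of $\mathbb R^d$ with halfspaces as attributes are examples.

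**Theorem 5.** *The following statements are equivalent.*

1. *Some regular depth function is strictly quasiconcave at every $P$ with full support.*
2. *$\mathbb K$ is a convex geometry.*
3. *For every $\Gamma$, every $D^*$ as in Theorem 3 is strictly quasiconcave at every $P$ with $\gamma(\operatorname{supp}P)=G$.*

*Proof.* Statement 3 implies Statement 1, by starting from $D=T$.

Assume Statement 1, and let $A\subsetneq B$ be extents with none in between. Theorem 2 realises a maximal chain in which $B\setminus A$ is one level, at a measure with full support. Suppose that $B\setminus A$ contains two objects $g\ne g'$. They have equal depth and $g'\in\gamma(A\cup\{g\})=B$, which contradicts (P8). This proves Statement 2.

Assume Statement 2, and let $E=D^*(P)$ with $\gamma(\operatorname{supp}P)=G$. Its contour chain is $\Gamma$-essential and ends in $G$. By Theorem 4(2), $Z_i=A_{i-1}$ for all $i$. The maximal members defining $Z_i$ have the form $A_i\setminus\{g\}$. Hence $A_i\setminus\{g\}$ is an extent for every $g\in A_i\setminus A_{i-1}$. For such a $g$, any set $A$ with $g\notin A$ and $\min_AE\ge E(g)$ lies in this extent. Thus $g\notin\gamma(A)$, which proves (P8). ∎

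### 6.2. Empirical properties

Theorems 2 and 3, applied to $c=\{G\}$, show that a regular depth function that is never constant exists if and only if $\bar{\mathcal L}$ is contractible. The measure in Theorem 2 need not be an empirical one. We now show that the obstruction is also present at every sample size, even when continuity is dropped.

Call a depth function *faithful* if it is quasiconcave and every object outside $\gamma(\operatorname{supp}P)$ has minimal depth. An *estimator* $\hat g$ chooses one object, possibly at random, from $n$ independent observations with distribution $P$. The chosen object need not have been observed. The estimator *fails* if
$$D(\hat g,P)=\min_gD(g,P).$$
So it only has to avoid the most outlying objects. Let $h$ be the largest number of members of a chain of non-empty extents.

**Theorem 6.**

1. *If $\bar{\mathcal L}$ is not contractible, then $\sup_P\Pr(\hat g\text{ fails})\ge1/h$ for every faithful depth function, every $n$ and every estimator.*
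2. *If $\bar{\mathcal L}$ is contractible, then there is a regular depth function for which any empirically deepest object $\hat g$ satisfies $\sup_P\Pr(\hat g\text{ fails})\to0$ as $n\to\infty$.*

*Proof.* 1. We first recall the usual centrepoint argument, which gives
$$\max_gT(g,q)\ge1/h\quad\text{for all }q\in\mathscr P.\tag{2}$$
Suppose that the extents of $q$-mass greater than $1-1/h$ have empty intersection. Starting from $G$, intersect them one at a time, always making the intersection smaller. After at most $h$ steps it is empty. The complements of the extents used then cover $G$ and have total mass below $1$, which is impossible. So some object lies in all these extents, and it has depth at least $1/h$.

Now assume that the failure probability is at most $\delta<1/h$ for all $P$. The objects of non-minimal depth form an extent $A(P)\ne G$ contained in $\gamma(\operatorname{supp}P)$. The law $q_P$ of $\hat g$ is polynomial in $P$, and $q_P(A(P))\ge1-\delta$. Put
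$$E_P=(T(q_P)-\delta)_+ .$$
This function is quasiconcave and depends continuously on $P$. It is non-zero by (2), and it vanishes outside $A(P)$. Thus $\psi(P)=t(E_P)/\|t(E_P)\|$ defines a continuous map $\mathscr P\to\mathbb S(\bar{\mathcal L})$. Every extent in the support of $\psi(P)$ lies in $\gamma(\operatorname{supp}P)$.

For $y\in\mathbb S(\bar{\mathcal L})$, let $P_y$ be proportional to $\sum_Cy_C\mathbf 1_C$. The map $y\mapsto\psi(P_y)$ factors through the simplex $\mathscr P$, so it is null-homotopic. It sends a simplex with largest member $C$ into the contractible space $\mathbb S(\{C'\in\bar{\mathcal L}:C'\subseteq C\})$. The identity does the same. By (T2) the two maps are homotopic, so $\bar{\mathcal L}$ is contractible.

2. By Theorem 3, some regular $D$ is never constant. By compactness, $\max D(P)-\min D(P)\ge r>0$ for all $P$. An empirically deepest object does not fail when $\|D(P_n)-D(P)\|<r/2$. Remark 1 gives the claim. ∎

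**Remark 4.** The constant $1/h$ is sharp. If every subset of $G$ is an extent, then $h=\#G$ and $\mathbb S(\bar{\mathcal L})$ is a sphere. Let $g_P$ be an object of least mass in $G$, and let $D(P)$ be the indicator of $\operatorname{supp}P\setminus\{g_P\}$. The first observation fails with probability $P(\{g_P\})\le1/h$.

Let $N(\mathbb K)$ be the least $n$ for which some faithful depth function and some estimator have failure probability at most $1/10$ for all $P$. Put $N(\mathbb K)=\infty$ if there is no such $n$. For comparison, $O(\#G)$ observations suffice to estimate $P$ itself to any fixed accuracy.

**Theorem 7.**

1. *No algorithm decides whether a given finite formal context has a regular depth function that is never constant. The same holds if invariance under all automorphisms is required.*
2. *There is no computable function $b$ with $N(\mathbb K)\le b(\#G)$ for all contexts with $N(\mathbb K)<\infty$.*

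*Both statements hold already for contexts with $h\le7$.*

*Proof.* By a theorem of Novikov, no algorithm decides whether a finite simplicial complex $X$ of dimension at most five is contractible, see [13, Appendix]. We may exclude the case that $X$ is a simplex.

Let $\mathbb K_X$ have the vertices of $X$ as objects and the faces, including the empty face, as attributes. Incidence is membership. Then $\bar{\mathcal L}$ is the family of non-empty faces. So $h\le7$, and $\mathbb S(\bar{\mathcal L})$ is homeomorphic to $X$.

1. The context $\mathbb K_X$ has a regular depth function that is never constant exactly when $X$ is contractible. For the invariant version, replace the $i$th vertex by $i$ objects with identical attributes. The lattice is unchanged, but the minimal non-empty extents now have different sizes. Every automorphism therefore fixes every extent, and $\bar{\mathcal L}^H=\bar{\mathcal L}$ for all $H$. Theorems 2 and 3 give the same equivalence.

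2. Since $1/10<1/7$, Theorem 6 shows that $N(\mathbb K_X)<\infty$ exactly when $X$ is contractible. For fixed $n$, an estimator is a finite array of transition probabilities from $G^n$ to $G$. The inequality $N(\mathbb K)\le n$ holds if and only if some such array satisfies
$$\forall P\in\mathscr P\ \ \exists A\in\bar{\mathcal L}:\quad A\subseteq\gamma(\operatorname{supp}P)\ \text{ and }\ q_P(A)\ge9/10 .$$
For necessity, take the objects of non-minimal depth as $A$. For sufficiency, take $D(P)=\mathbf 1_A$.

This is a first-order sentence about the ordered field of real numbers, so its truth is decidable by Tarski's theorem [14]. Given a computable bound $b$, testing the sentence at $n=b(\#G)$ would decide whether $X$ is contractible. ∎

### 6.3. Universality properties

We consider freeness with respect to quasiconcavity and all probability measures. For *weak freeness*, Property (P12) of [3], it suffices that every quasiconcave $E$ can be written as $f\circ D(P)$ with $f$ isotone and $P\in\mathscr P$. *Strong freeness*, Property (P13), requires that all these measures $P$ can be taken from one set of arbitrarily small diameter.

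**Theorem 8.** *Let $D$ be regular.*

1. *$D$ is weakly free.*
2. *Suppose that every maximal chain of $\bar{\mathcal L}$ has a non-zero coefficient in some reduced integral cycle of the order complex of $\bar{\mathcal L}$. Then every non-zero quasiconcave function is a positive multiple of some $D(P)$.*
3. *Suppose that no member of $\bar{\mathcal L}$ is comparable with all extents. If $D$ is strongly free, then $D(P)$ is constant for some $P$.*

*Proof.* 1. Extend $\operatorname{ch}(E)$ to a maximal chain and realise it as $\operatorname{ch}(D(P))$ by Theorem 2. Both functions are constant on each $A_i\setminus A_{i-1}$. Their values decrease in $i$, and those of $D(P)$ decrease strictly. Hence $E=f\circ D(P)$ for an isotone $f$.

2. We may assume $\bar{\mathcal L}\neq\emptyset$. Put $S=\mathbb S(\bar{\mathcal L})$ and $Q=\mathbb S(\bar{\mathcal L}\cup\{G\})$, so that $Q$ is the cone over $S$. For $y\in Q$, let $P_y$ be proportional to $\sum_Cy_C\mathbf 1_C$ and set
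$$\psi(y)=t(D(P_y))/\|t(D(P_y))\| .$$
We have to show that $\psi:Q\to Q$ is onto. By (R3), the supports of $y$ and $\psi(y)$ have the same largest member. So $\psi$ maps $S$ into itself. The two segments from the proof of Theorem 1(1) show that $\psi|_S$ is homotopic in $S$ to the identity.

Suppose that $\psi$ misses a point $x$ in the interior of a maximal simplex $\tau\cup\{G\}$, and put $d=\#\tau\ge1$. Since $Q$ is contractible, the inclusion $S\to Q\setminus\{x\}$ is then null-homotopic. Take a cycle $z$ in which $\tau$ has a non-zero coefficient. It bounds a singular chain in $Q\setminus\{x\}$. Subtracting this chain from the cone over $z$ gives a $d$-cycle of $Q$. Its image in $H_d(Q,Q\setminus\{x\})\cong\mathbb Z$ is, up to sign, the coefficient of $\tau$. This contradicts $H_d(Q)=0$. Thus the image of $\psi$ is dense. Being compact, it equals $Q$.

3. Take sets of measures as in (P13), with diameters tending to zero, and choose a point in each. Let $P^*$ be the limit of a convergent subsequence. Suppose that $D(P^*)$ has a contour set $A\in\bar{\mathcal L}$. By (R2), $A$ remains a contour set near $P^*$. Applying (P13) to $E=\mathbf 1_B$ shows that each $B\in\bar{\mathcal L}$ is a contour set at measures arbitrarily close to $P^*$. So $A$ is comparable with all extents, a contradiction. Hence $D(P^*)$ is constant. ∎

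**Example 6.** Part 2 applies to categorical data. Let the objects be all combinations of finitely many nominally scaled variables, each with at least two categories. A maximal chain starts at one combination. Choose one further category for each variable. The proper non-empty extents defined by these categories correspond to the faces of the boundary of a cross-polytope. The fundamental cycle of its barycentric subdivision contains the chain. So every regular depth function attains every non-zero quasiconcave function, up to a positive factor.

Part 2 also applies to the flats of a loopless matroid, by using the closures of the subsets of a basis adapted to the chain. For the edges of a complete graph, $T(g,P)$ is the minimum capacity of a cut separating the ends of $g$. In this special case, the statement for $T$ is the realisability theorem of Gomory and Hu [9].

**Remark 5.** For the five passengers of Example 1 and for the partial orders of Example 2, every singleton is an extent. Part 3 therefore applies. On these contexts, every strongly free regular depth function is constant somewhere, although $D^*$ never is. Thus strong freeness can conflict with the aim of having few ties.

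## 7. Conclusions

We have classified the centre-outward orders that a finite formal context forces on every regular depth function. The depth function $D^*$ of Theorem 3 produces these orders and no others, which gives a precise meaning to being as strictly quasiconcave as possible. Weak freeness does not distinguish between regular depth functions, since all of them have it. Several questions remain open.

**Duplicates and outliers:** We do not claim that $D^*$ respects duplicates or keeps its order when an outlier is added, Properties (P9) and (P10) of [3]. It is open whether requirements of this kind force further ties.

**Explicit mapping rules:** The construction of $D^*$ depends on chosen contractions, and Theorem 7 rules out a general test for essential chains. For particular scalings, such as that of partial orders, closed formulas may still exist.

**Infinite contexts:** Our proofs use the finiteness of the lattice of extents. An extension to the spatial context on $\mathbb R^d$ would need a suitable topology on chains of extents.
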